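# Nearly Optimal Linear Convergence Rates of Smoothing Methods for Systems of Nonsmooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast a nonsmooth and nonmonotone square system can be solved when a smoothing function with uniformly nonsingular Jacobians is available. Suppose that the smoothing function has condition number $\kappa$ and that its first $p+1$ derivatives in $x$ obey the natural scaling bounds. We show that the worst-case number of evaluations needed to reach residual $\varepsilon$ is of order $\kappa^{1+1/p}\log(1/\varepsilon)$, up to a power of $\log\kappa$, for large $\kappa$ and every dimension $n\ge\kappa^6$. The lower bound covers randomized methods that use derivatives of all orders, and it holds at all iterations on a single equation. For $p=1$, a safeguarded smoothing and scaling Fletcher-Reeves method attains the upper bound without using matrices. Semismoothness is not assumed.

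**Key words:** *system of nonsmooth equations, smoothing method, conjugate gradient method, evaluation complexity, lower bound*

**Mathematics Subject Classification:** *65H10, 90C30, 90C60*

## 1 Introduction

We study the cost of solving

$$F(x)=0,\qquad F:\mathbf R^n\to\mathbf R^n, \tag{1.1}$$

where $F$ is continuous and may be neither differentiable nor monotone. Complementarity problems and variational inequalities lead to systems of this kind. Under semismoothness and regularity conditions, Newton-like methods converge superlinearly near a solution [13, 14]. Kummer [6] showed that Newton's method can fail for a merely Lipschitz function. For large problems, Narushima [8] and Narushima and Yabe [9] developed conjugate gradient (CG) methods based on the following notion.

**Definition 1.1.** A map $\tilde F:\mathbf R\times\mathbf R^n\to\mathbf R^n$ is called a smoothing function of $F$ when it is of class $C^1$ for $t>0$ and $\tilde F(t,x)\to\tilde F(0,x)=F(x)$ as $t\downarrow0$ for every $x$.

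The associated merit function is

$$\Psi(t,x)=\tfrac12\{t^2+\|\tilde F(t,x)\|^2\}.$$

The smoothing and scaling Fletcher-Reeves (FR) method of [9] converges globally under coercivity of $\tilde F(t,\cdot)$, Lipschitz continuity of $\nabla\Psi$, and nonsingularity of the Jacobian in $x$ [9, Assumption 4.1].

Two observations in [9] motivate this work. First, research on matrix-free methods has concentrated on systems that are either smooth or monotone. Second, the CG methods appeared to converge only linearly in experiments, and switching to a smoothing Newton method improved them. This raises a question. What is the best rate that *any* method can obtain from a regular smoothing function? In particular, are nonsmooth and nonmonotone systems really harder than the other two classes, and can matrices guarantee a better rate?

We answer this for the classes $\mathcal S_p(\kappa)$ of Definition 2.1.

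- On $\mathcal S_1(\kappa)$, a safeguarded FR method needs $O(\kappa^2\log(2/\varepsilon))$ evaluations. On $\mathcal S_p(\kappa)$, a method of order $p$ needs $O(\kappa^{1+1/p}\log(2/\varepsilon))$ evaluations.
- Let $\kappa$ be large and $n\ge\kappa^6$. For every method that uses local information, there is a member of $\mathcal S_p(\kappa)$ on which, with probability at least $3/4$,
$$\|F(x_k)\|>\tfrac12\exp\bigl(-k(\log\kappa)^{C}/\kappa^{1+1/p}\bigr)\qquad\text{for all }k\ge1 .$$
Here $C$ depends only on $p$, and this equation satisfies the assumptions of [9].

The second statement is the main result. For $p=1$, each halving of the residual costs about $\kappa^2$ evaluations on average, however close the method is to the solution. Smooth systems and monotone systems eventually need only $O(\kappa)$ per halving (Remark 2.3).

The closest earlier results are as follows. Polyak and Tremba [12] bounded the number of damped Newton steps for smooth regular systems. Yudin and Gasnikov [16] gave lower bounds for Gauss-Newton type methods on smooth systems, starting from one equation in many unknowns. Yue, Fang and Lin [17] proved that deterministic first-order methods cannot be accelerated under the Polyak-Łojasiewicz inequality. Jang and Ryu [5] showed that higher derivatives do not accelerate the computation of fixed points. In [5] and [17], the dimension grows with the number of iterations. Hinder and Jiang [4] converted finite-horizon lower bounds for optimization into asymptotic ones.

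Our setting adds several requirements. The hard map must be a bi-Lipschitz bijection, and the method sees its full Jacobian. Its smoothings must hide the solution for every $t$. Finally, the dimension must not depend on $\varepsilon$.

We borrow chains hidden in random directions from [2, 15], and geometrically decreasing stages appear in [17]. Changing a map slowly in the logarithm of the scale is the principle of the spiral maps in [3]. The upper bounds are elementary and use a path-following neighborhood as in [1].

Section 2 defines the problem classes and the methods allowed. Section 3 gives the algorithms and upper bounds. Section 4 constructs the hard equations, and Section 5 proves the lower bound.

## 2 Preliminaries

We use the Euclidean norm and the induced norms of multilinear maps. We write $D^q$ for the $q$th derivative and $D_x^q$ for the $q$th derivative in $x$. By polarization, a bound on $q$th derivatives along lines gives a bound on $D^q$, up to a constant depending on $q$.

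We often use Hadamard's theorem [11, Theorem 5.3.10]: a $C^1$ map of $\mathbf R^n$ whose inverse Jacobians are bounded by $\gamma$ is a diffeomorphism with a $\gamma$-Lipschitz inverse.

**Definition 2.1.** Let $p\ge1$ be an integer and let $\kappa\ge1$. The class $\mathcal S_p(\kappa)$ consists of the smoothing functions with $\|F(0)\|\le1$ such that, for all $t>0$, the map $\tilde F(t,\cdot)$ is of class $C^{p+1}$ and

$$\|\partial_t\tilde F\|\le1,\qquad \|(D_x\tilde F)^{-1}\|\le\kappa,\qquad \|D_x^q\tilde F\|\le t^{1-q}\quad(1\le q\le p+1). \tag{2.1}$$

The powers of $t$ are those of the usual smoothing $\sqrt{\alpha^2+t^2}$ of $|\alpha|$. The constants are a normalization. If the three bounds are $A$, $1/\mu$ and $M_qt^{1-q}$, then rescaling $t$ and $x$ gives (2.1) with

$$\kappa=\mu^{-1}\max_q(M_qA^{q-1})^{1/q}.$$

A common rescaling of $t$, $x$ and $\tilde F$ then gives $\|F(0)\|\le1$.

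It follows from (2.1) that $\|\tilde F(t,x)-F(x)\|\le t$ and

$$\kappa^{-1}\|x-x'\|\le\|F(x)-F(x')\|\le\|x-x'\|. \tag{2.2}$$

The zero of $\tilde F(t,\cdot)$ is $\kappa$-Lipschitz in $t$, so (1.1) has a solution, which is unique.

Next, we specify the methods to which the lower bound applies (cf. [10]).

**Definition 2.2.** A *local method* generates points $v_k=(t_k,x_k)$, $k\ge1$, with $t_k\ge0$. Each point is a measurable function of a random seed and of the answers received at the earlier points. The answer at $v$ may be any information that is the same for two smoothing functions that coincide near $v$. We call each $v_k$ an evaluation, and we count an output as one more evaluation.

One evaluation may thus return $\tilde F$ and all its derivatives. Memory and arithmetic are unrestricted. Smoothing CG methods, smoothing Newton methods and their hybrids are all local methods.

**Remark 2.3.** Let $\tilde F\in\mathcal S_1(\kappa)$ and let $x^*$ be the solution.

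(a) Suppose that $F$ is monotone. The fast extragradient method started at $x$ satisfies $\|F(x_k)\|\le2\|x-x^*\|/k$ [7, Theorem 4.1]. By (2.2), it halves the residual in $\lceil4\kappa\rceil$ iterations.

(b) Suppose that $DF$ exists and is $L$-Lipschitz. The linear CG method on the normal equations finds $h$ with $\|F(x)+DF(x)h\|\le\|F(x)\|/4$ in $O(\kappa)$ matrix-vector products. Then
$$\|F(x+h)\|\le\|F(x)\|/4+L\kappa^2\|F(x)\|^2 .$$
Hence the residual is halved once $\|F(x)\|\le1/(4L\kappa^2)$.

## 3 Proposed Methods

The first algorithm uses the scaling FR direction of Zhang, Zhou and Li [18], on which [9] is based. Unlike the method of [9], it keeps $t$ comparable to the residual and restarts when the direction becomes long.

**Algorithm FR.**

**Step 0.** Choose $\sigma,\delta,\varepsilon\in(0,1)$. Set $t=1$ and $x=0$.

**Step 1.** If $\|\tilde F(t,x)\|>t$, go to Step 2. Otherwise, stop if $2t\le\varepsilon$. If not, halve $t$, discard the previous direction, and repeat Step 1.

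**Step 2.** Put $g=\nabla_x\Psi(t,x)$. With the previous gradient $g_-$ and direction $d_-$, compute
$$d=-\Bigl(1+\frac{g^\top d_-}{\|g_-\|^2}\Bigr)g+\frac{\|g\|^2}{\|g_-\|^2}\,d_- .$$
If there is no previous direction, or if $\|d\|>2\|g\|$, use $d=-g$.

**Step 3.** Take the largest $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ with $\Psi(t,x+\alpha d)\le\Psi(t,x)+\delta\alpha g^\top d$. Set $x:=x+\alpha d$ and return to Step 1.

**Theorem 3.1.** *On $\mathcal S_1(\kappa)$, Algorithm FR stops with $\|F(x)\|\le\varepsilon$ after $O(\kappa^2\log(2/\varepsilon))$ evaluations of $\Psi$ and $\nabla_x\Psi$. The constant depends only on $\sigma$ and $\delta$.*

*Proof.* The inequality $\|\tilde F(t,x)\|\le3t$ holds initially. It is preserved by Step 3, and also by Step 1 because $\|\partial_t\tilde F\|\le1$. We always have $g^\top d=-\|g\|^2$. Hence (2.1) gives

$$\Psi(t,x+\alpha d)-\Psi(t,x)\le-\alpha\|g\|^2+\frac{\alpha^2\|d\|^2}{2}\Bigl(1+\frac{\|\tilde F(t,x)\|}{t}\Bigr)\le-\alpha(1-8\alpha)\|g\|^2 .$$

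Thus $\alpha\ge\sigma(1-\delta)/8$, and the number of trial steps is bounded.

Since $\|g\|\ge\|\tilde F\|/\kappa$, each iteration multiplies $\|\tilde F\|^2$ by at most $1-\sigma\delta(1-\delta)/(4\kappa^2)$. Therefore $O(\kappa^2)$ iterations are made for each of the $O(\log(2/\varepsilon))$ values of $t$. At termination, $\|F(x)\|\le2t\le\varepsilon$. □

For general $p$, let $\mathcal T(h)$ be the Taylor polynomial of degree $p$ of $h\mapsto\tilde F(t,x+h)$. Replace Steps 2 and 3 by $x:=x+h$, where $h$ minimizes $\|\mathcal T(h)\|$ subject to $\|h\|\le\Delta:=t(4\kappa)^{-1/p}$.

**Theorem 3.2.** *On $\mathcal S_p(\kappa)$, the modified algorithm stops with $\|F(x)\|\le\varepsilon$ after $O(\kappa^{1+1/p}\log(2/\varepsilon))$ evaluations of $\tilde F$ and its first $p$ derivatives in $x$.*

*Proof.* For $\|h\|\le\Delta$, the Taylor remainder is at most $\Delta^{p+1}t^{-p}/2=\Delta/(8\kappa)$. The inverse of $\tilde F(t,\cdot)$ is $\kappa$-Lipschitz, and $\|\tilde F(t,x)\|>t\ge\Delta/\kappa$. Hence some $h$ with $\|h\|\le\Delta$ decreases $\|\tilde F\|$ by $\Delta/\kappa$. The chosen step therefore decreases it by at least $3\Delta/(4\kappa)$. At most $12\kappa^{1+1/p}$ steps bring it from $3t$ down to $t$, and we conclude as before. □

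Theorem 3.2 counts evaluations only. Its subproblems are nonconvex when $p\ge2$.

## 4 Construction of Hard Equations

We arrange planar maps, called gates, in a binary tree so that they can be discovered only one at a time. We then switch the tree on and off as a scale $r$ decreases, and repeat this at infinitely many scales. Finally, an implicit equation identifies $r$ with $(t^2+\|\tilde F\|^2)^{1/2}$.

Fix $p$ and an integer $m\ge2$, and put

$$N=2^m,\qquad \Lambda=N^{p/(p+1)},\qquad \eta=\frac1{8m},\qquad \lambda=2+3\eta .$$

We write $A\lesssim B$ if $A\le m^CB$ with $C$ depending only on $p$. Orders of derivatives always satisfy $1\le q\le p+1$. Note that

$$(1+4\eta)^m\le2,\qquad(1-4\eta)^{-m}\le2,\qquad 2^j\le\lambda^j\le2^{j+1}\quad(0\le j\le m).$$

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Put

$$\chi_i(a)=\chi\Bigl(\frac{a-1}{\eta}-i\Bigr)\quad(i=0,1,2),\qquad \omega(c)=\int_0^c\chi(2-|u|/\eta^2)\,du .$$

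The gate $\Phi=(\phi,\psi):\mathbf R^2\to\mathbf R^2$ is defined by

$$\phi(a,c)=a-\int_0^a\chi_2+c-(1-\chi_0(a))\,\omega(c),\qquad \psi(a,c)=c-\frac1\eta\int_0^a\chi_1 .$$

For $\ell>0$, let $\hat\Phi(\ell,a,c)=\ell\,\Phi(a/\ell,c/\ell)$.

**Lemma 4.1.** *The gate has the following properties.*

(a) *If $a\le1$ and $|c|\le\eta^2$, then $\Phi(a,c)=(a,c)$. If $c\le1$, then $\phi(a,c)\le\lambda$.*

(b) $|\phi_a|,|\phi_c|\le1+4\eta$.

(c) *The two columns of $(D\Phi)^{-1}$ have norms at most $(1-4\eta)^{-1}$ and $4$, respectively.*

(d) *For $\theta\in[0,1]$, the Jacobian of $(1-\theta)\,\mathrm{id}+\theta\Phi$ and its inverse have norms $\lesssim1$.*

(e) $\|D^q\hat\Phi\|\lesssim\ell^{1-q}$.

*Proof.* The function $\omega$ is odd, with $0\le\omega'\le1$, $|\omega|\le2\eta^2$, and $\omega(c)=c$ for $|c|\le\eta^2$. Also $a-\int_0^a\chi_2\le1+3\eta$. These facts give (a).

We have
$$\phi_a=1-\chi_2+\chi_0'\omega,\qquad \phi_c=1-(1-\chi_0)\omega'\in[0,1],\qquad |\chi_0'\omega|\le4\eta,$$
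which gives (b). Put $\beta=\chi_1/\eta$. Then

$$(D\Phi)^{-1}=\frac1{\phi_a+\beta\phi_c}\begin{pmatrix}1&-\phi_c\\ \beta&\phi_a\end{pmatrix}.$$

There are three cases.

- If $a\le1+\eta$, then $\beta=0$ and $\phi_a\ge1-4\eta$.
- If $1+\eta\le a\le1+2\eta$, then $\beta\ge0$ and $\phi_a=\phi_c=1$.
- If $a\ge1+2\eta$, then $\beta=1/\eta$, $\phi_a\ge0$ and $\phi_c=1$.

The first column has norm at most $(1-4\eta)^{-1}$, $1$ and $\sqrt{1+\eta^2}$, respectively. In all three cases the determinant in (d), namely $1-\theta+\theta\phi_a+\theta^2\beta\phi_c$, is at least $3/4$. This proves (c) and (d).

For (e), the functions $\ell\int_0^{a/\ell}\chi_i$ are linear in $(\ell,a)$ on each of the regions $a>2\ell$ and $a<-2\ell$. The bounded factors $\chi_0(a/\ell)$ and $\omega(c/\ell)$ are locally constant for $|a|>2\ell$ and $|c|>2\ell$, respectively. On the remaining regions we use homogeneity and the fact that the derivatives of $\chi_i$ and $\omega$ up to order $p+1$ are $\lesssim1$. The product rule then gives (e). □

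We now build the tree in $\mathbf R^n$, where $n\ge N$. A *block of level $j$* is a set $B=\{(\nu-1)2^j+1,\dots,\nu2^j\}\subset\{1,\dots,N\}$. For $j\ge1$, its left and right halves are denoted by $B'$ and $B''$. Put $\ell_j=\lambda^{j-1}\ell$.

The layer $L_j$ applies $\hat\Phi(\ell_j,\cdot,\cdot)$ to the pair of coordinates $(\min B',\min B'')$ for every block $B$ of level $j$. It fixes all other coordinates. Define

$$W_j(\ell,\cdot)=L_j\circ\cdots\circ L_1,\qquad W_0(\ell,z)=z,\qquad G_j(s,x)=W_j(s/N,\;x/\Lambda).$$

Equivalently, put $a_{\{i\}}=z_i$ and $(a_B,y_B)=\hat\Phi(\ell_j,a_{B'},a_{B''})$. The coordinates of $W_j(\ell,z)$ are the $a_B$ of level $j$, the $y_B$ of levels $1,\dots,j$, and the $z_i$ with $i>N$.

The next lemma shows that the $m$ layers lose only a power of $m$ in the estimates.

**Lemma 4.2.** *Let $1\le j\le m$, $\theta\in[0,1]$, $V_j=G_j-G_{j-1}$ and $G=G_{j-1}+\theta V_j$. Then $G(s,0)=0$, and for all $s>0$, $x$ and $x'$,*

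$$\|D^qG\|\lesssim s^{1-q},\qquad \|(D_xG)^{-1}\|\lesssim\Lambda, \tag{4.1}$$

$$\|V_j(s,x)-V_j(s,x')\|\lesssim\|G(s,x)-G(s,x')\|. \tag{4.2}$$

*Proof.* Lemma 4.1(a) gives $G(s,0)=0$.

*Derivatives.* We differentiate along a line with direction $(\dot\ell,\dot z)$. Put $w_i=|\dot z_i|+|\dot\ell|$ and $S_q(B)=\sum_{i\in B}w_i^q$. We prove by induction on $q$ that

$$|a_B^{(q)}|,\ |y_B^{(q)}|\lesssim\ell^{1-q}S_q(B). \tag{4.3}$$

Let $B$ have level $j\ge1$. By the chain rule and Lemma 4.1(b),

$$|a_B^{(q)}|\le(1+4\eta)\bigl(|a_{B'}^{(q)}|+|a_{B''}^{(q)}|\bigr)+e_B, \tag{4.4}$$

where $e_B$ collects the other terms. If $q=1$, then $e_B\lesssim|\dot\ell_j|\le S_1(B)$.

If $q\ge2$, each term of $e_B$ is a derivative of $\hat\Phi$ of some order $k\ge2$, applied to $k$ derivatives of $(\ell_j,a_{B'},a_{B''})$. Their orders $q_1,\dots,q_k$ are less than $q$ and sum to $q$. Hölder's inequality gives
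$$S_{q_\nu}(B)\le2^{j(1-q_\nu/q)}S_q(B)^{q_\nu/q}.$$
By Lemma 4.1(e) and the induction hypothesis, such a term is

$$\lesssim(2^j\ell)^{1-k}\prod_{\nu=1}^k\ell^{1-q_\nu}S_{q_\nu}(B)\le\ell^{1-q}S_q(B).$$

Now iterate (4.4) down the tree. Since $(1+4\eta)^m\le2$ and each index lies in one block per level, we obtain (4.3) for $a_B$. One more application of the chain rule gives it for $y_B$.

For a unit direction $(\dot s,\dot x)$, we have $|\dot\ell|\le1/N$ and $\|\dot z\|\le1/\Lambda$. Moreover,
$$\Bigl(\sum_{i\le N}|\dot z_i|^q\Bigr)^{1/q}\le N^{1/q-1}.$$
For $q=1$ this follows from $\Lambda\ge\sqrt N$, and for $2\le q\le p+1$ from $\Lambda\ge N^{1-1/q}$. Thus $\sum_iw_i^q\le2^qN^{1-q}$. Summing (4.3) over the blocks gives $\|D^qG_j\|\lesssim(N\ell)^{1-q}=s^{1-q}$, and hence the first bound in (4.1).

*Inverse.* Let $\dot\ell=0$. Let $A_j$ and $Y_j$ be the Euclidean norms of the vectors $(\dot a_B)$ and $(\dot y_B)$ of level $j$. Lemma 4.1(c) gives
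$$A_{j-1}\le(1-4\eta)^{-1}A_j+4Y_j .$$
Hence $A_0\le2A_j+8\sum_{i\le j}Y_i$, so $\|(D_zW_j)^{-1}\|\lesssim1$.

Finally, $G=((1-\theta)\,\mathrm{id}+\theta L_j)\circ G_{j-1}$ and $V_j=(L_j-\mathrm{id})\circ G_{j-1}$. Lemma 4.1(d) and Hadamard's theorem give the second bound in (4.1), and also (4.2). □

The following lemma says that the gates open in order.

**Lemma 4.3.** *Let $1\le k\le N$, and suppose that $|z_i|\le\eta^2\ell$ for $k\le i\le N$. Then the first coordinate of $W_m(\ell,z)$ is at most $2N\ell$. Moreover, every gate with $\min B''>k$ leaves its inputs unchanged.*

*Proof.* We prove two claims by induction on the level $j$ of $B$:

(i) if $\max B\ge k$, then $a_B\le\lambda^j\ell$;

(ii) if $\min B\ge k$, then $a_B=z_{\min B}$.

Both hold for $j=0$. If $\max B\ge k$, then $a_{B''}\le\ell_j$, and Lemma 4.1(a) gives (i).

If $\min B''>k$, then $\max B'\ge k$. Hence $a_{B'}\le\ell_j$ and $|a_{B''}|=|z_{\min B''}|\le\eta^2\ell_j$, so the gate acts as the identity. This proves (ii) and the second assertion. The first assertion is (i) for $j=m$. □

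Next, we define one stage. Choose $K$ with $24\le K\lesssim1$ such that $K/24$ bounds both $\|DG\|$ in (4.1) and the constant in (4.2). For $r>0$, put

$$s(r)=\frac1K\Bigl(1+\int_0^r\chi(u-1)\,du\Bigr),\qquad \zeta(r)=1-\chi\Bigl(\frac{r-1}{16}\Bigr),$$

$$\theta_j(r)=\chi\Bigl(m+2-j-\frac{|\log r|}{K}\Bigr),\qquad \bar G(r,x)=\frac x\Lambda+\sum_{j=1}^m\theta_j(r)V_j(s(r),x).$$

Then $s(r)=1/K$ for $r\le1$. For all $r$ we have $s(r)\ge r/(2K)$, $0\le s'\le1/K$ and $|\zeta'|\le1/8$.

If $|\log r|\le K$, then $\bar G=G_m$. In general, at most one $\theta_j$ lies strictly between $0$ and $1$, the earlier ones equal $1$, and the later ones vanish. Hence $\bar G(r,\cdot)$ is always one of the maps of Lemma 4.2.

Let $\bar z$ solve $G_m(1/K,\bar z)=e_1$, and define

$$Q(r,x)=\begin{cases}\bar G(r,x)-\zeta(r)e_1,& r\ge1/2,\\ \bar G(r,x)-\bar G(r,\bar z),& r\le1.\end{cases}$$

The two formulas agree on $[1/2,1]$, so $Q$ is of class $C^\infty$. With $R=e^{(m+2)K}$, we have

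$$Q(r,x)=x/\Lambda\quad(r\ge R/2),\qquad Q(r,x)=(x-\bar z)/\Lambda\quad(r\le2/R). \tag{4.5}$$

**Lemma 4.4.** *We have $\|(D_xQ)^{-1}\|\lesssim\Lambda$ everywhere. Wherever $\|Q(r,x)\|\le r$, we also have*

$$\|\partial_rQ\|\le\tfrac14,\qquad\|D^qQ\|\lesssim r^{1-q}. \tag{4.6}$$

*Proof.* The first assertion follows from (4.1). We have $s\ge r/(2K)$, and the $q$th derivatives of $s$ and $\zeta$ are $\lesssim r^{1-q}$. Hence the maps $(r,x)\mapsto G_j(s(r),x)$ have $q$th derivatives $\lesssim r^{1-q}$.

If $|\log r|\le K$, then $Q=G_m(s(r),x)-\zeta(r)e_1$, and (4.6) follows directly.

Otherwise, $Q=\bar G(r,x)-\bar G(r,z)$. Here $z=0$ if $r>e^K$, while $z=\bar z$ and $s$ is constant if $r<e^{-K}$. At most one $\theta_j$ has nonzero derivatives at $r$. They satisfy $|\theta_j'|\le2/(Kr)$ and $|\theta_j^{(k)}|\lesssim r^{-k}$ for $k\le p+1$. In $Q$, this $\theta_j$ multiplies $V_j(s,x)-V_j(s,z)$, whose norm is at most $(K/24)\|Q\|\le Kr/24$ by (4.2). Therefore
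$$\|\partial_rQ\|\le\frac1{24}+\frac2{24}<\frac14,$$
and the Leibniz rule gives the second bound in (4.6). □

For an orthogonal matrix $U$ with columns $u_1,\dots,u_n$, put $Q_U(r,x)=UQ(r,U^\top x)$. For $1\le k\le N$, define the open set

$$\mathcal D_k(U)=\{x:\ |u_l^\top x|<\xi(1+\|x\|)\ \text{ for }k\le l\le N\}.$$

**Lemma 4.5.** *There is $\xi>0$ with $1/\xi\lesssim N$ for which the following statements hold.*

(a) *If $x\in\mathcal D_k(U)$, then $\|Q_U(1/2,x)\|>1/2$.*

(b) *Suppose that $U$ and $U'$ share their first $k$ columns and that $x\in\mathcal D_k(U)\cap\mathcal D_k(U')$. If $r\ge1/2$ and $\|Q_U(r,x)\|\le r$, then $Q_{U'}(r,x)=Q_U(r,x)$.*

*Proof.* Suppose that $r\ge1/2$ and $\|Q_U(r,x)\|\le r$. Then $\|\bar G(r,U^\top x)\|\le3r$, so Lemma 4.2 gives $1+\|x\|\lesssim\Lambda r\lesssim\Lambda s(r)$. We can therefore take $\xi=m^{-C}/N$, with $C$ depending only on $p$, so that

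$$\xi(1+\|x\|)/\Lambda\le\eta^2s(r)/N .$$

Consequently, for any $U'$ with $x\in\mathcal D_k(U')$, Lemma 4.3 applies to $z=U'^\top x/\Lambda$ and $\ell=s(r)/N$.

If (a) failed, we could use this with $r=1/2$ and $U'=U$. The first coordinate of $Q(1/2,U^\top x)$ would be at most $2/K-1<-1/2$, a contradiction.

In (b), all gates with $\min B''>k$ can be omitted for both matrices. The remaining gates read and change only the first $k$ coordinates. Thus $Q_U(r,x)-x/\Lambda$ and $Q_{U'}(r,x)-x/\Lambda$ are the same expression in $r$, $x$ and $u_1,\dots,u_k$. □

We now join infinitely many stages in the same space. Given orthogonal matrices $U_1,U_2,\dots$, put

$$b_i=R^{-2(i-1)},\qquad \bar x_1=0,\qquad \bar x_{i+1}=\bar x_i+b_iU_i\bar z,$$

$$P(r,x)=b_i\,Q_{U_i}\Bigl(\frac r{b_i},\frac{x-\bar x_i}{b_i}\Bigr)\qquad(b_i/R\le r\le b_iR).$$

For $r\ge R$, put $P(r,x)=x/\Lambda$. By (4.5), the two formulas that meet at $r=b_i/R$ both equal $(x-\bar x_{i+1})/\Lambda$ near that value. Thus $P$ is of class $C^\infty$. By scaling, it satisfies all the bounds of Lemma 4.4.

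**Proposition 4.6.** *There is a Lipschitz map $E:\mathbf R^{1+n}\to\mathbf R^n$ such that $E(0,\cdot)$ has a unique zero $x^*$ and $E$ is of class $C^\infty$ away from $(0,x^*)$. With $\rho=(t^2+\|E(t,x)\|^2)^{1/2}$, the following statements hold.*

(a) *For $(t,y)\ne0$, we have $y=E(t,x)$ if and only if $y=P(\|(t,y)\|,x)$.*

(b) *Away from $(0,x^*)$, we have $\|D^qE\|\lesssim\rho^{1-q}$ and $\|(D_xE)^{-1}\|\lesssim\Lambda$.*

(c) *For $b>0$, we have $\|E(0,x)\|>b$ if and only if $\|P(b,x)\|>b$. In that case, $\rho>b$ for every $t$.*

*Proof.* For $(t,y)\ne0$, put $r=\|(t,y)\|$ and $X(t,y)=P(r,\cdot)^{-1}(y)$. Since $\|y\|\le r$, the bounds (4.6) apply at $(r,X)$. We have

$$D_yX=(D_xP)^{-1}\bigl(I-\partial_rP\,y^\top/r\bigr),\qquad \partial_tX=-(D_xP)^{-1}\partial_rP\;t/r .$$

Hence $\|DX\|\lesssim\Lambda$ and $\|(D_yX)^{-1}\|\lesssim1$. In particular, $X$ extends to a Lipschitz map on $\mathbf R^{1+n}$.

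For $t\ne0$, Hadamard's theorem shows that $X(t,\cdot)$ is a bijection with $\|y-y'\|\lesssim\|X(t,y)-X(t,y')\|$. This inequality passes to $t=0$. For fixed $x$, the points $X(t,\cdot)^{-1}(x)$ stay bounded as $t\to0$, and any limit point $y$ satisfies $X(0,y)=x$. So $X(0,\cdot)$ is a bijection too.

Define $E(t,\cdot)=X(t,\cdot)^{-1}$ and $x^*=X(0,0)$. Then $E$ is Lipschitz and satisfies (a). It is smooth away from $(0,x^*)$ by the implicit function theorem, and the second bound in (b) holds.

For the first bound in (b), differentiate $y=P(\rho,x)$ and $\rho=\|(t,y)\|$ along a line in $(t,x)$ with unit direction. The $k$th derivative of the Euclidean norm at $(t,y)$ is $\lesssim\rho^{1-k}$. By induction on $q$ and the chain rule,

$$\|y^{(q)}-\partial_rP\,\rho^{(q)}\|\lesssim\rho^{1-q},\qquad|\rho^{(q)}-y^\top y^{(q)}/\rho|\lesssim\rho^{1-q}.$$

Since $\|\partial_rP\|\le1/4$, both $\|y^{(q)}\|$ and $|\rho^{(q)}|$ are $\lesssim\rho^{1-q}$.

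For (c), put $f(r)=\|P(r,x)\|-r$. This function is negative for large $r$, and $f'\le-3/4$ at each of its zeros. Thus it has at most one zero, and it is positive exactly to the left of that zero. By (a), the zero is $\|E(0,x)\|$ if $x\ne x^*$, and there is none if $x=x^*$. Finally, $f(\rho)\le0$ whenever $\rho>0$. These facts give (c). □

## 5 Lower Bound

Put $n_0=\lceil2\xi^{-2}\log(200N^2)\rceil\lesssim N^2$, and assume that $n\ge Nn_0$. Fix $N$ disjoint sets of $n_0$ coordinates.

Let $u_1,\dots,u_N$ be independent random vectors, where $u_l$ has independent, equally likely entries $\pm n_0^{-1/2}$ on the $l$th set and zeros elsewhere. These vectors are orthonormal, and we complete them to an orthogonal matrix $U$ by a fixed rule. For any fixed $x$, Hoeffding's inequality gives

$$\Pr\bigl[x\notin\mathcal D_k(U)\bigr]\le2N\exp(-n_0\xi^2/2)\le\frac1{100N}. \tag{5.1}$$

This event depends only on $u_k,\dots,u_N$.

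Let $U_1,U_2,\dots$ be independent copies of $U$, and apply a deterministic local method to the resulting map $E$. Put $\tau_0=1$. For $i\ge1$, let $\tau_i$ be the first $k$ with $\|E(0,x_k)\|\le b_i/2$, or $\infty$ if there is none.

**Lemma 5.1.** *The index $\tau_i$ and the points $v_k$ with $k\le\tau_i$ depend only on $U_1,\dots,U_i$. Moreover,*

$$\Pr[\tau_i<\tau_{i-1}+N\mid U_1,\dots,U_{i-1}]\le\tfrac1{100}.$$

*Proof.* The restriction of $P$ to $r\ge b_i/2$ depends only on $U_1,\dots,U_i$. By Proposition 4.6(a) and (c), so do the open set $O=\{x:\|E(0,x)\|>b_i/2\}$ and the restriction of $E$ to $\mathbf R\times O$. This proves the first assertion.

Fix $U_1,\dots,U_{i-1}$. This fixes $\bar x_i$, $\tau_{i-1}$ and $v_{\tau_{i-1}}$, and we may assume $\tau_{i-1}<\infty$. Write $\hat x=(x-\bar x_i)/b_i$. If $\hat x\in\mathcal D_k(U_i)$, then Lemma 4.5(a) and Proposition 4.6(c) give

$$\|E(0,x)\|>b_i/2,\qquad \rho>b_i/2\quad\text{for all }t. \tag{5.2}$$

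Consider another sequence of matrices, with maps $P'$ and $E'$. Suppose that its first $i-1$ members are the same and that $U_i'$ shares its first $k$ columns with $U_i$. Let $\hat x\in\mathcal D_k(U_i)\cap\mathcal D_k(U_i')$. Then $P'(\rho,x)=P(\rho,x)$. This is immediate if $\rho\ge b_iR$, and it follows from Lemma 4.5(b) otherwise. Proposition 4.6(a) gives $E'(t,x)=E(t,x)$. Since the sets $\mathcal D_k$ are open, the two answers at $(t,x)$ coincide.

Let $\hat x^1,\dots,\hat x^N$ be the rescaled points with indices $\tau_{i-1},\dots,\tau_{i-1}+N-1$. Let $\mathcal E_k$ be the event that $\hat x^l\in\mathcal D_l(U_i)$ for all $l\le k$.

By the preceding paragraph and induction, any two outcomes in $\mathcal E_{k-1}$ with the same first $k-1$ columns of $U_i$ produce the same $\hat x^1,\dots,\hat x^k$. Thus, on $\mathcal E_{k-1}$, the point $\hat x^k$ agrees with a function of these $k-1$ columns. By independence and (5.1),
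$$\Pr[\mathcal E_{k-1}\setminus\mathcal E_k]\le\frac1{100N}.$$
Hence $\Pr[\mathcal E_N]\ge99/100$. On $\mathcal E_N$, (5.2) gives $\tau_i\ge\tau_{i-1}+N$. □

We can now prove the main theorem.

**Theorem 5.2.** *For every integer $p\ge1$, there are constants $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $n\ge\kappa^6$. For every local method on $\mathbf R^n$, there is $\tilde F\in\mathcal S_p(\kappa)$ such that, with probability at least $3/4$,*

$$\|F(x_k)\|>\frac12\exp\Bigl(-\frac{(\log\kappa)^C}{\kappa^{1+1/p}}\,k\Bigr)\qquad\text{for all }k\ge1. \tag{5.3}$$

*Moreover, $\nabla\Psi$ is Lipschitz continuous on $\mathbf R^{1+n}$ with constant $3$, so $\tilde F$ satisfies Assumption 4.1 of [9].*

*Proof.* Let $M$, with $1\le M\lesssim1$, bound the constants in Proposition 4.6(b) for all sequences $(U_i)$. Put

$$\tilde F(t,x)=E(t/M,\;x/M).$$

For $t>0$ we have $\rho\ge t/M$ at the point $(t/M,x/M)$. Hence
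$$\|D^q\tilde F\|\le(M\rho)^{1-q}\le t^{1-q},\qquad\|(D_x\tilde F)^{-1}\|\le M^2\Lambda .$$
Since $\|P(1,0)\|=1$, Proposition 4.6(a) gives $\|F(0)\|=1$. Thus $\tilde F\in\mathcal S_p(M^2\Lambda)$.

Away from the single point $(0,Mx^*)$,

$$\|\nabla^2\Psi\|\le1+\|D\tilde F\|^2+\|\tilde F\|\,\|D^2\tilde F\|\le3 .$$

At that point, $\Psi$ vanishes quadratically and $\nabla\Psi$ tends to zero. Hence $\nabla\Psi$ is $3$-Lipschitz everywhere. The coercivity and nonsingularity conditions of [9] follow from (2.1).

Choose $C_0\ge1$, depending only on $p$, such that $M^2\le m^{C_0}$ and $n_0\le m^{C_0}N^2$ for all $m\ge2$. Let $m$ be the largest integer with $m^{C_0}2^{mp/(p+1)}\le\kappa$. For large $\kappa$ we have $2\le m\le2\log_2\kappa$. Also $\tilde F\in\mathcal S_p(\kappa)$ and

$$Nn_0\le\kappa^6\le n,\qquad N\ge\frac{\kappa^{1+1/p}}{4(m+1)^{2C_0}}. \tag{5.4}$$

Fix the random seed of the method. Dividing its points by $M$ gives a deterministic local method for $E$ with the same residuals. Call stage $i$ *short* if $\tau_i<\tau_{i-1}+N$.

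By Lemma 5.1, any $j$ prescribed stages are all short with probability at most $100^{-j}$. Hence more than half of the first $\nu$ stages are short with probability at most $2^\nu100^{-\nu/2}=5^{-\nu}$. Summing over $\nu$, we find that, with probability at least $3/4$,

$$\tau_\nu\ge1+\nu N/2\qquad\text{for all }\nu\ge1. \tag{5.5}$$

On this event, given $k$, take $\nu=\lceil2k/N\rceil$. Then $k<\tau_\nu$, and so

$$\|F(x_k)\|>\tfrac12b_\nu\ge\tfrac12R^{-4k/N}.$$

Since $\log R=(m+2)K\lesssim1$, (5.4) gives (5.3).

The probability bound for (5.5) holds for every seed. By Fubini's theorem, there is one sequence $(U_i)$ for which (5.5) has probability at least $3/4$ over the seed. The corresponding $\tilde F$ has the required properties. □

Together with Theorems 3.1 and 3.2, this yields the following result.

**Corollary 5.3.** *Let $\kappa\ge\kappa_0$, $n\ge\kappa^6$ and $0<\varepsilon\le1/4$. Let $\mathcal N$ be the least number of evaluations with which some local method reaches $\|F(x)\|\le\varepsilon$ with probability at least $1/2$ on every member of $\mathcal S_p(\kappa)$ on $\mathbf R^n$. Then*

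$$\frac{\kappa^{1+1/p}}{(\log\kappa)^C}\,\log\frac1{2\varepsilon}\ \le\ \mathcal N\ \le\ C'\kappa^{1+1/p}\log\frac1\varepsilon ,$$

*where $C'$ is an absolute constant. For $p=1$, Algorithm FR attains the upper bound.*

## 6 Conclusion

For large $\kappa$ and $n\ge\kappa^6$, we determined the evaluation complexity of the class $\mathcal S_p(\kappa)$ up to a power of $\log\kappa$. When $p=1$, a matrix-free smoothing CG method is optimal up to this factor, even among methods that use full Jacobians and higher derivatives. In the worst case, this class needs about $\kappa$ times as many evaluations per digit as suffice asymptotically for its smooth or monotone members.

Theorem 5.2 also shows that no rule for switching to Newton steps can guarantee superlinear convergence, counted in evaluations, under the assumptions of [9] alone. An additional property, such as semismoothness at the solution, is needed.

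It remains open whether the logarithmic factor can be removed, how far the dimension can be reduced, and what the best exponent is for matrix-free methods when $p\ge2$.
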